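# A Short Convergence Proof for Score-Based Equilibrium Learning with Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-player games with imperfect information admit few learning dynamics whose instantaneous policies are known to converge. Lu, Zhu and Zhao proved such a result for imperfect-information exponential-decay score-based learning (IESL) under local hypomonotonicity. They also showed that the limit is an approximate Nash equilibrium when utilities are concave. We give short, self-contained proofs of both statements. For convergence, we write the energy and its dissipation as integrals of one function. The only estimate then needed, besides the hypothesis, is that a probability is at most 1. No convex duality, softmax Jacobian, Pinsker inequality or invariance principle is used. The proofs also remove the compactness and concavity assumptions and give an exponential rate.

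## 1 Introduction

### 1.1 Background

Imperfect information games such as poker are a standard setting for equilibrium learning. Methods like counterfactual regret minimization [13] control the average policy in two-player zero-sum games, while the instantaneous policy of a no-regret dynamic may cycle (see [11]). One remedy is to let old scores decay. Gao and Pavel [1] proved that softmax play on exponentially discounted scores converges in hypomonotone normal-form games when the temperature is large enough.

Lu et al. [6] carried this idea to finite-horizon partially observable stochastic games (POSGs) with the IESL dynamic. Their main theorem [6, Theorem 3] concerns a compact, positively invariant set containing a rest point. If the game is $\mu$-hypomonotone about that point on this set, and $\mu$ is below the temperature $\epsilon$, then the policy converges. A companion result [6, Theorem 2] bounds the deviation of the limit from Nash equilibrium under concavity.

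### 1.2 Recent Works

The argument of [6] builds an energy from the Fenchel coupling of Mertikopoulos and Zhou [8] and controls it through strong convexity of the negative entropy. Lu et al. [7] later proved linear convergence for a divergence-regularized variant, with a deviation bound when the rest point is unique. For concave games, Gao and Pavel [2, Corollary 4.10] obtained an exponential rate. They pass to hypomonotonicity relative to a Bregman divergence, form a perturbed game, and apply their analysis of mirror descent.

The shortest earlier route we know is an adaptation of the work of Leonardos et al. [5] on weighted zero-sum polymatrix games. They rewrite the dynamic as a replicator-type equation, characterize its interior fixed points, and differentiate the Kullback–Leibler (KL) divergence along it [5, Theorem 3.2 and Lemma 4.2]. Repeating these steps at each information set and adding Pinsker's inequality proves the convergence theorem of [6].

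### 1.3 Motivations & Contributions

These routes prepare for the energy estimate with either convex analysis or a second differential equation in policy space. We show that the estimate can be read directly from the score equation. The energy is still the KL divergence, and the identity for its derivative is equivalent to [5, Lemma 4.2]. What we simplify is how that identity is reached and bounded.

Our results are as follows:

- We prove the convergence theorem of [6] in a few lines of one-variable calculus, with no auxiliary lemma. Compared with the route through [5], the policy-space equation, the characterization of its fixed points, and Pinsker's inequality all drop out. Compactness is not needed.
- We prove the deviation bound of [6] for every rest point, without concavity and without introducing Nash distributions.
- We show that one use of Cauchy–Schwarz turns the same proof into one with the best possible threshold and decay rate.

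## 2 Preliminaries

### 2.1 Game Description & Notations

We use the model of [6], writing $k$ for a step of the game and $t$ for learning time.

**Definition 1.** A finite-horizon POSG has finite sets of players, states, observations and actions, a horizon $T$, and a discount factor $\gamma\in(0,1]$. The action set is denoted by $A$. The initial state $s_0$ and observations $z_0^i$ have a fixed joint law. At each step $k<T$, the players simultaneously choose actions $a_k^i$. The next state $s_{k+1}$ and observations $z_{k+1}^i$ are drawn from a law depending on $(s_k,\vec a_k)$, and player $i$ receives $r_{k+1}^i=R^i(s_k,\vec a_k,s_{k+1})$.

A history $h_k$ lists all states and observations up to step $k$ and all earlier actions. Player $i$ sees only the information set $x_k^i=(z_0^i,a_0^i,\dots,a_{k-1}^i,z_k^i)$. We write $h\in x$ when $h$ produces $x$. Let $X$ be the disjoint union of all players' information sets at steps $k<T$. A joint policy $\pi=(\pi^i)_i$ assigns a distribution $\pi(x,\cdot)$ on $A$ to each $x\in X$, and the players randomize independently.

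Histories and information sets that have probability zero under a fully mixed policy are reached by no policy, and we discard them.

For player $i$, the value, advantage and utility are
$$V_\pi^i(h_k)=\mathbb E_\pi\Big[\sum_{j=k}^{T-1}\gamma^{j-k}r_{j+1}^i\,\Big|\,h_k\Big],\qquad V^i_\pi(h_T)=0,$$
$$A_\pi^i(h_k,a_k^i)=\mathbb E_\pi\big[r_{k+1}^i+\gamma V_\pi^i(h_{k+1})\,\big|\,h_k,a_k^i\big]-V_\pi^i(h_k),\qquad u^i(\pi)=\mathbb E\big[V_\pi^i(h_0)\big].$$

Operations on arrays indexed by $X\times A$ are entrywise. We fix positive weights $m(x)$ and set
$$\langle f,g\rangle=\sum_{x\in X}m(x)\sum_{a\in A}f(x,a)g(x,a),\qquad \|f\|^2=\langle f,f\rangle .$$
The inner product in [6] runs over steps, histories and actions, and is then summed over players. This is the case where $m(x)$ counts the histories in $x$.

### 2.2 Approximate Nash Equilibrium

**Definition 2.** A joint policy $\pi$ is an $\epsilon'$-Nash equilibrium if $u^i(\pi_\dagger^i,\pi^{-i})-u^i(\pi)\le\epsilon'$ for every player $i$ and every policy $\pi_\dagger^i$ of that player.

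As in [6], the least such $\epsilon'$ is called the *deviation* of $\pi$.

## 3 Dynamic & Energy Construction

### 3.1 Main Dynamic

Fix $\eta,\epsilon>0$. IESL evolves a score $y\in\mathbb R^{X\times A}$ by
$$\dot y=\eta\big(w(\pi)-y\big),\qquad \pi=\sigma(y),\qquad \sigma(y)(x,a)=\frac{e^{y(x,a)/\epsilon}}{\sum_b e^{y(x,b)/\epsilon}}. \tag{1}$$
At an information set $x$ of player $i$, the local advantage is
$$w(\pi)(x,a)=\frac{\sum_{h\in x}\Pr(h\mid\pi)\,A_\pi^i(h,a)}{\sum_{h\in x}\Pr(h\mid\pi)}. \tag{2}$$

Since $w\circ\sigma$ is smooth and bounded, each initial score gives a unique solution $y_t$ for all $t\ge0$. A rest point is a score $y_*$ with $y_*=w(\pi_*)$, where $\pi_*=\sigma(y_*)$.

### 3.2 Score, Policy & Energy

Taking logarithms in (1) gives
$$y(x,a)=\epsilon\log\pi(x,a)+c(x), \tag{3}$$
where $c(x)=\epsilon\log\sum_b e^{y(x,b)/\epsilon}$ is smooth in $y$ and does not depend on $a$. Both proofs start from (3).

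Given a rest point, we define the energy of a fully mixed policy by
$$D(\pi)=\sum_{x,a}m(x)\int_{\pi_*(x,a)}^{\pi(x,a)}\frac{p-\pi_*(x,a)}{p}\,\mathrm dp. \tag{4}$$
This is Volterra's classical Lyapunov function from population dynamics. It equals $\sum_x m(x)\,\mathrm{KL}(\pi_*(x,\cdot)\,\|\,\pi(x,\cdot))$, but the proof is shorter if the integrals are left unevaluated.

## 4 Convergence Analysis

### 4.1 Deviation Bound without Concavity

We first bound the deviation at a rest point. The following is [6, Theorem 2] with its concavity assumption removed.

**Theorem 1.** *For every rest point $y_*$ of IESL, the policy $\pi_*=\sigma(y_*)$ is an $\epsilon'$-Nash equilibrium with $\epsilon'=\epsilon\log|A|\sum_{k=0}^{T-1}\gamma^k$.*

Appendix A.1 contains the proof. It combines three standard facts, each derived there:

- the $\epsilon\log|A|$ bound for logit equilibria (see, e.g., [3]);
- the performance difference identity of Kakade and Langford [4];
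- the independence of a player's beliefs from that player's own policy under perfect recall, which also underlies [13].

### 4.2 Convergence of the Dynamic

The assumption on the game is that of [6, Definition 7].

**Definition 3.** Let $\mu\ge0$. The game is *locally $\mu$-hypomonotone about $\pi_*$* on a policy set $\Pi_{local}$ containing $\pi_*$ if
$$\langle\pi-\pi_*,\,w(\pi)-w(\pi_*)\rangle\le\mu\|\pi-\pi_*\|^2\qquad\text{for all }\pi\in\Pi_{local}. \tag{5}$$

**Theorem 2.** *Let $\Omega$ be a positively invariant set of scores containing a rest point $y_*$. Suppose the game is locally $\mu$-hypomonotone about $\pi_*=\sigma(y_*)$ on $\sigma(\Omega)$, with $\mu<\epsilon$. Put $\kappa=\min\{1,\,2(1-\mu/\epsilon)\}>0$. Then for every $y_0\in\Omega$ and $t\ge0$,*
$$\tfrac12\|\pi_t-\pi_*\|^2\le D(\pi_t)\le e^{-\kappa\eta t}D(\pi_0).$$
*In particular, $\pi_t\to\pi_*$.*

Appendix A.2 contains the proof, which is independent of **Theorem 1**. The idea is to pair the score equation with $\pi-\pi_*$. This removes the term $c$ in (3). The derivative $\dot y$ then becomes $\epsilon\dot D$, and the decay term becomes an integral that visibly dominates the one defining $D$.

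For compact $\Omega$, the last assertion is exactly [6, Theorem 3]. By **Theorem 1**, the limit has deviation at most $\epsilon T\log|A|$.

## 5 Sharpness Results

### 5.1 Effect of the Norm

We have read the norm in [6, Definition 7] as the one induced by the inner product. The proof also covers the larger norm given by
$$\|f\|_1^2=\sum_x m(x)\Big(\sum_a|f(x,a)|\Big)^2,$$
and this improves the constants.

**Corollary 1.**

*(i) Theorem 2 remains true with $\|\cdot\|_1$ in place of $\|\cdot\|$, both in (5) and in the conclusion.*

*(ii) With the original norm, Theorem 2 holds for all $\mu<2\epsilon$, with $\kappa=\min\{1,\,2-\mu/\epsilon\}$.*

The proof is in Appendix A.3. The factor two in the threshold is a known feature of softmax; see Nair [9] and, for affine logit systems, Wang [12]. For comparison, the rate in [2, Corollary 4.10] corresponds to $\kappa=1-\mu/\epsilon$, or to $\kappa=1-\mu/(2\epsilon)$ with the best convexity modulus.

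### 5.2 Effect of $\epsilon$ in a Coordination Game

The usual two-action coordination game shows that (ii) is sharp. Take two players, one state, one observation, $T=1$, $m\equiv1$ and $A=\{\pm1\}$. Both players receive $\frac\mu2a^1a^2$.

Put $\theta_i=(y^i(+1)-y^i(-1))/(2\epsilon)$ and $v_i=\tanh\theta_i$. Then
$$\pi^i(a)=\tfrac12(1+av_i),\qquad w^i(\pi)(a)=\tfrac\mu2(a-v_i)v_{3-i}.$$
The score $y_*=0$ is a rest point. Condition (5) holds everywhere, because it reads $\mu v_1v_2\le\frac\mu2(v_1^2+v_2^2)$. On the invariant set $\theta_1=\theta_2=\theta$,
$$\dot\theta=\eta\Big(\frac{\mu}{2\epsilon}\tanh\theta-\theta\Big),\qquad D=2\log\cosh\theta .$$

If $\mu>2\epsilon$, this equation has a positive stationary solution, so convergence to $\pi_*$ fails.

If $\mu<2\epsilon$, the ratio
$$-\frac{\dot D}{\eta D}=\frac{\tanh\theta\,\big(\theta-\frac{\mu}{2\epsilon}\tanh\theta\big)}{\log\cosh\theta}$$
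tends to $2-\mu/\epsilon$ as $\theta\to0$, and to $1$ as $\theta\to\infty$. A bound $D(\pi_t)\le e^{-\kappa\eta t}D(\pi_0)$ forces this ratio to be at least $\kappa$ at $t=0$. Hence no $\kappa>\min\{1,2-\mu/\epsilon\}$ works for all initial scores.

## 6 Conclusion

### 6.1 Overview

Both guarantees for IESL follow from the relation (3) between score and policy. Averaging it under $\pi_*$ bounds the local advantages at a rest point, and hence the deviation. Pairing it with $\pi-\pi_*$ gives exponential convergence under local hypomonotonicity.

### 6.2 Limitation & Future Work

The argument uses the same Lyapunov function as earlier proofs. The saving is large relative to the convex-analytic routes and smaller relative to an adaptation of [5]. The proof is also specific to softmax and continuous time, whereas [2] treats general regularizers. Like [6], we assume (5) rather than derive it from the rules of a game. Verifying it in games such as Leduc poker would be a useful next step.

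## References

[1] B. Gao and L. Pavel. On passivity, reinforcement learning, and higher order learning in multiagent finite games. *IEEE Transactions on Automatic Control*, 66(1):121–136, 2021.

[2] B. Gao and L. Pavel. Continuous-time convergence rates in potential and monotone games. *SIAM Journal on Control and Optimization*, 2022. arXiv:2011.10682.

[3] I. Gemp, L. Marris, and G. Piliouras. Approximating Nash equilibria in normal-form games via stochastic optimization. *ICLR*, 2024. arXiv:2310.06689.

[4] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[5] S. Leonardos, G. Piliouras, and K. Spendlove. Exploration-exploitation in multi-agent competition: Convergence with bounded rationality. *NeurIPS*, 2021. arXiv:2106.12928.

[6] R. Lu, Y. Zhu, and D. Zhao. Score-based equilibrium learning in multi-player finite games with imperfect information. arXiv:2306.00350, 2023.

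[7] R. Lu, Y. Zhu, and D. Zhao. Divergence-regularized discounted aggregation: Equilibrium finding in multiplayer partially observable stochastic games. *ICLR*, 2025.

[8] P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173:465–507, 2019.

[9] P. Nair. Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms. arXiv:2510.23012, 2025.

[10] T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 22(5):563, 2020.

[11] J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. *ICML*, 2021. arXiv:2002.08456.

[12] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

[13] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

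## Appendix A: Proofs

### A.1 Proof of Theorem 1

Advantages have mean zero under the policy that defines them. Since $y_*=w(\pi_*)$, this gives $\sum_a\pi_*(x,a)y_*(x,a)=0$ for every $x$. Let $c_*$ be the value of $c$ at $y_*$. Averaging (3) under $\pi_*(x,\cdot)$ and applying Jensen's inequality yields
$$c_*(x)=\epsilon\sum_a\pi_*(x,a)\log\frac1{\pi_*(x,a)}\le\epsilon\log|A|.$$
Since $\log\pi_*\le0$, it follows that
$$w(\pi_*)(x,a)=\epsilon\log\pi_*(x,a)+c_*(x)\le\epsilon\log|A|. \tag{6}$$

Now let player $i$ deviate, and put $\pi_\dagger=(\pi_\dagger^i,\pi_*^{-i})$. The other players are unchanged, so
$$A_{\pi_*}^i(h_k,a_k^i)=\mathbb E_{\pi_\dagger}\big[r_{k+1}^i+\gamma V_{\pi_*}^i(h_{k+1})-V_{\pi_*}^i(h_k)\,\big|\,h_k,a_k^i\big].$$
Multiply by $\gamma^k$, take expectations, and sum over $k$. The values telescope, leaving
$$u^i(\pi_\dagger)-u^i(\pi_*)=\sum_{k=0}^{T-1}\gamma^k\,\mathbb E_{\pi_\dagger}\big[A_{\pi_*}^i(h_k,a_k^i)\big]. \tag{7}$$

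The likelihood ratio
$$\frac{\Pr(h_k\mid\pi_\dagger)}{\Pr(h_k\mid\pi_*)}=\prod_{j<k}\frac{\pi_\dagger(x_j^i,a_j^i)}{\pi_*(x_j^i,a_j^i)}$$
depends on $h_k$ only through $x_k^i$, and so does the law of $a_k^i$ given $h_k$. Under $\pi_\dagger$, the conditional law of $h_k$ given $(x_k^i,a_k^i)$ is therefore the weighting used in (2) at $\pi_*$. Thus each expectation in (7) equals $\mathbb E_{\pi_\dagger}[w(\pi_*)(x_k^i,a_k^i)]$, which is at most $\epsilon\log|A|$ by (6). ∎

### A.2 Proof of Theorem 2

Write $\pi=\pi_t$, $\delta=\pi-\pi_*$ and $D=D(\pi_t)$. For $s\in[0,1]$, the entries of $\pi_*+s\delta$ lie in $(0,1]$, so
$$G(s):=\Big\langle\delta,\frac{\delta}{\pi_*+s\delta}\Big\rangle\ \ge\ \|\delta\|^2. \tag{8}$$
Substituting $p=\pi_*+s\delta$ entrywise in (4), and in $\log\pi-\log\pi_*=\int_{\pi_*}^{\pi}\mathrm dp/p$, gives
$$D=\int_0^1sG(s)\,\mathrm ds,\qquad \langle\delta,\log\pi-\log\pi_*\rangle=\int_0^1G(s)\,\mathrm ds. \tag{9}$$

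The entries of $\delta$ sum to zero at each information set, so $\delta$ is orthogonal to every array that does not depend on the action. Also $\dot D=\langle\delta,\dot\pi/\pi\rangle$, by (4) and the fundamental theorem of calculus. Hence (3) gives
$$\langle\delta,\dot y\rangle=\epsilon\dot D,\qquad \langle\delta,y-y_*\rangle=\epsilon\int_0^1G(s)\,\mathrm ds .$$

Since $y_*=w(\pi_*)$, equation (1) reads $\dot y/\eta=w(\pi)-w(\pi_*)-(y-y_*)$. Pair it with $\delta/\epsilon$ and add $\kappa D$:
$$\frac{\dot D}{\eta}+\kappa D=\frac{\langle\delta,w(\pi)-w(\pi_*)\rangle}{\epsilon}-\int_0^1(1-\kappa s)G(s)\,\mathrm ds\ \le\ \Big(\frac\mu\epsilon-1+\frac\kappa2\Big)\|\delta\|^2\ \le\ 0.$$
The first inequality uses (5), which applies because $y_t\in\Omega$, together with (8) and $\kappa\le1$. The second is $\kappa\le2(1-\mu/\epsilon)$.

Thus $e^{\kappa\eta t}D$ is non-increasing. Finally, $D\ge\frac12\|\delta\|^2$ by (8) and (9). ∎

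Integral representations of the KL divergence like (9) are classical; see [10].

### A.3 Proof of Corollary 1

Apart from (5), the norm enters Appendix A.2 only through (8). Since $\pi_*+s\delta$ sums to 1 at each $x$, Cauchy–Schwarz gives
$$\Big(\sum_a|\delta(x,a)|\Big)^2\le\sum_a\frac{\delta(x,a)^2}{\pi_*(x,a)+s\delta(x,a)}.$$
Hence $G(s)\ge\|\delta\|_1^2$, which proves (i).

Since $\sum_a\delta(x,a)=0$, each $|\delta(x,a)|$ is at most $\frac12\sum_b|\delta(x,b)|$. Therefore $\|\delta\|^2\le\frac12\|\delta\|_1^2$. So (5) for $\|\cdot\|$ with constant $\mu$ implies (5) for $\|\cdot\|_1$ with constant $\mu/2$, and (ii) follows from (i). ∎
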